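# NECESSARY AND SUFFICIENT CONDITIONS IN LIMIT THEOREMS FOR IMPORTANCE SAMPLING QUANTILE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Glynn (1996) proved a central limit theorem for four importance sampling quantile estimators, assuming a third moment for the likelihood ratio and a positive derivative of the distribution function at the quantile. Keeping the second assumption, we give a necessary and sufficient condition for root-$n$ normality of each estimator. For three of them (all but the self-normalized one), we then drop every assumption on the distribution, the likelihood ratio and the norming constants. We find all limit laws of the scaled error that are continuous and charge both half-lines, together with their domains of attraction. In particular, a normal limit forces the norming constants to vary regularly with index $-1/2$. An example shows that this conclusion fails for the self-normalized estimator.

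Keywords: quantiles, importance sampling, domains of attraction, fluctuation theory.

## 1 Introduction

Suppose that a simulation output $X$ has distribution function $F$, and that for a fixed $p\in(0,1)$ we want to compute

$$\alpha=F^{-1}(p)\triangleq\inf\{x:F(x)\ge p\}.$$

Critical values of tests and the value-at-risk of a portfolio are quantities of this kind. When $p$ is near 0 or 1, it is common to simulate under another measure $\tilde P$ and to weight each replication by its likelihood ratio $L$. Error assessment then rests on a central limit theorem (CLT). Since likelihood ratios often have heavy tails, one would like to know exactly when the CLT is valid, and what can replace it.

Glynn (1996) obtained CLTs for four estimators when $F'(\alpha)>0$ and $\tilde EL^3<\infty$. Sun and Hong (2010) and Chu and Nakayama (2012) established Bahadur representations. For the upper-tail estimator, the latter paper needs only $F'(\alpha)>0$ and $\tilde E[L^{2+\epsilon};X>\alpha-\delta]<\infty$ for some $\epsilon,\delta>0$. Adaptive sampling is treated by He et al. (2021). Non-normal limits for weighted quantiles with regularly varying weights appear in Avella-Medina et al. (2025) and Pournaderi (2026). These results give sufficient conditions. For unweighted quantiles, the limit laws and their domains of attraction were found by Smirnov (1952); see Ferger (2025) for an extension to convex M-estimators, in which Smirnov's laws reappear.

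This paper supplies converses for importance sampling. Theorem 1 assumes $F'(\alpha)>0$ and characterizes root-$n$ normality for all four estimators. Theorem 2, our main result, covers the three estimators other than the self-normalized one, and assumes nothing about $F$, $L$ or the norming. It characterizes convergence of the scaled error to a continuous law that charges both half-lines, and it lists these laws. They form an infinite-dimensional family, of which Smirnov's continuous laws and the signed powers of stable laws are a finite-dimensional part. The proof expresses the distribution of the estimator through the signs of random walks whose steps are bounded below, and then recovers the behavior of the weights from these signs. Theorem 3 shows that the self-normalized estimator cannot be included in Theorem 2.

## 2 The Basic Criterion

Under $\tilde P$, let $(X,L),(X_1,L_1),(X_2,L_2),\ldots$ be i.i.d., with $L\ge0$ and $\tilde EL=1$. For events concerning $(X,L)$, put $P(\cdot)=\tilde E[L;\,\cdot\,]$, and let $F(x)=P(X\le x)$. Glynn takes $L$ to be a function of $X$; we do not require this. With $\bar L_n=n^{-1}\sum_{j\le n}L_j$, his four estimators are the $p$'th quantiles of

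$$\tilde F_{1n}(x)=\frac1n\sum_{j\le n}L_jI(X_j\le x),\qquad \tilde F_{2n}(x)=1-\frac1n\sum_{j\le n}L_jI(X_j>x),$$

$\tilde F_{3n}=\tilde F_{1n}/\bar L_n$ (the self-normalized estimator), and $\tilde F_{4n}=\tilde F_{2n}/\bar L_n$. It is convenient to clear denominators. Set

$$\begin{aligned}Z_1(x)&=LI(X\le x)-p, & Z_2(x)&=1-p-LI(X>x),\\ Z_3(x)&=L(I(X\le x)-p), & Z_4(x)&=1-L(p+I(X>x)).\end{aligned}$$

For fixed $i$, let $S_n(x)$ be the sum of the first $n$ replicates of $Z_i(x)$, and put $\tilde\alpha_{in}=\inf\{x:S_n(x)\ge0\}\in[-\infty,\infty]$. This is the $p$'th quantile of $\tilde F_{in}$ whenever the latter is defined. In all four cases $\tilde EZ_i(x)=F(x)-p$, and

$$\{\tilde\alpha_{in}\le x\}=\{S_n(x)\ge0\},\qquad S_n(y)-S_n(x)=\sum_{j\le n}L_jI(x<X_j\le y)\quad(x<y).\tag{1}$$

We write $\Phi$ for the standard normal distribution function.

**Theorem 1** *Let $F$ be differentiable at $\alpha$ with $f=F'(\alpha)>0$. Fix $i\in\{1,2,3,4\}$ and put $\sigma_i^2=\tilde EZ_i(\alpha)^2/f^2$. Then $n^{1/2}(\tilde\alpha_{in}-\alpha)\Rightarrow\sigma N(0,1)$ for some $\sigma\in[0,\infty)$ if and only if $\sigma_i<\infty$ and*

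$$P(L>1/h,\ |X-\alpha|\le h)=o(h)\quad\text{as }h\downarrow0.\tag{2}$$

*In that case $\sigma=\sigma_i$, and*

$$\tilde\alpha_{in}-\alpha=-S_n(\alpha)/(nf)+o_{\tilde P}(n^{-1/2}).\tag{3}$$

*For $i=3,4$, the two conditions together are equivalent to $\tilde EL^2<\infty$.*

**Proof:** Write $V_n=n^{1/2}(\tilde\alpha_{in}-\alpha)$ and $N_n=-S_n(\alpha)/(fn^{1/2})$, and note that $F(\alpha)=p$.

Assume the two conditions. Fix $x\neq0$ and $\epsilon>0$, and let $J_n$ be the interval, open on the left and closed on the right, with endpoints $\alpha$ and $\alpha+xn^{-1/2}$. Split $n^{-1/2}\sum_{j\le n}L_jI(X_j\in J_n)$ according to whether $L_j>\epsilon n^{1/2}$. By (2) with $h=\max(|x|,1/\epsilon)n^{-1/2}$, the part with large weights has mean $o(1)$. The other part has mean $f|x|+o(1)$ and variance at most $\epsilon f|x|+o(1)$. Since $\epsilon$ is arbitrary,

$$S_n(\alpha+xn^{-1/2})/(fn^{1/2})=x-N_n+o_{\tilde P}(1).\tag{4}$$

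By (1), the events $\{V_n\le x,\,N_n\ge x+\epsilon\}$ and $\{V_n>x,\,N_n\le x-\epsilon\}$ therefore have probabilities tending to zero. The sequence $N_n$ is tight, since $N_n\Rightarrow\sigma_iN(0,1)$. Letting $x$ range over a fine finite grid, as in Ghosh (1971), we get $V_n-N_n\to0$ in probability. This proves (3) and the CLT.

Conversely, let $V_n\Rightarrow\sigma N(0,1)$. On $\{-x<V_n\le x\}$, (1) gives

$$|S_n(\alpha)|\le S_n(\alpha+xn^{-1/2})-S_n(\alpha-xn^{-1/2}),$$

and the right side has mean $O(n^{1/2})$. Hence $n^{-1/2}S_n(\alpha)$ is tight. If $\phi$ is the characteristic function of $Z_i(\alpha)$, there is thus a $t>0$ with $|\phi(tn^{-1/2})|^n\ge1/2$ for all $n$. So $n(1-|\phi(tn^{-1/2})|^2)$ is bounded. Fatou's lemma, applied to the symmetrization of $Z_i(\alpha)$, gives $\sigma_i<\infty$.

For $i=3,4$, finiteness of $\sigma_i$ is equivalent to $\tilde EL^2<\infty$. This implies (2), because $P(L>1/h)\le h\tilde E[L^2;L>1/h]$.

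It remains to prove (2) for $i=2$; the case $i=1$ is the same with the sides of $\alpha$ exchanged. Here $s\triangleq f\sigma_2>0$, since $Z_2(\alpha)=1-p$ on $\{X\le\alpha\}$. As $\tilde E[L^2;X>\alpha]<\infty$, the part of (2) with $X>\alpha$ holds. Thus (4) is valid for $x>0$, which forces $\sigma=\sigma_2$.

Now take $J_n=(\alpha-n^{-1/2},\alpha]$, and put

$$A_n=n^{-1/2}\sum_{j\le n}L_jI(X_j\in J_n),\qquad \psi_n(\lambda)=n\tilde E[1-e^{-\lambda L/\sqrt n};X\in J_n].$$

Then $\tilde EA_n\to f$ and $\psi_n(\lambda)\le\lambda\tilde EA_n$. Since $Z_2(\alpha)$ is constant on $\{X\in J_n\}$, we have, for purely imaginary $z$ and $\lambda\ge0$,

$$\tilde E\exp(zn^{-1/2}S_n(\alpha)-\lambda A_n)=\Big(1+\frac{z^2s^2/2-\psi_n(\lambda)+o(1)}n\Big)^n.\tag{5}$$

So along any subsequence on which $A_n\Rightarrow A$, the variables $n^{-1/2}S_n(\alpha)$ and $A_n$ are asymptotically independent. Also $EA\le f$. Because $\{V_n\le-1\}=\{n^{-1/2}S_n(\alpha)\ge A_n\}$, Jensen's inequality yields

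$$\Phi(-f/s)=E\Phi(-A/s)\ge\Phi(-EA/s)\ge\Phi(-f/s).$$

The function $a\mapsto\Phi(-a/s)$ is strictly convex and strictly decreasing on $[0,\infty)$, so $A=f$ a.s. Hence $A_n\to f$ in probability, and (5) with $z=0$ shows that $\tilde EA_n-\psi_n(1)\to0$. Since $y-1+e^{-y}\ge e^{-1}yI(y\ge1)$ for $y\ge0$, we obtain $n^{1/2}P(L\ge n^{1/2},X\in J_n)\to0$. Taking for $n$ the largest integer strictly below $h^{-2}$ gives the rest of (2). □

For $i=1,2$, condition (2) cannot be omitted, and it is weaker than a local second moment. Suppose that $F$ has a positive continuous density near $\alpha$, and that $L=\ell(X)$, where $\ell$ is bounded outside each interval $(\alpha-\delta,\alpha)$. Then $\sigma_2<\infty$. If $\ell(\alpha-h)\sim1/(h\log(1/h))$ as $h\downarrow0$, the CLT holds for $\tilde\alpha_{2n}$, although $\tilde E[L^2;X>\alpha-\delta]=\infty$ for every $\delta>0$. If $\ell(\alpha-h)\sim1/h$, the CLT fails.

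The expression printed for $\sigma_4^2$ in Glynn (1996) equals $\sigma_3^2$, and should be replaced by the one in Theorem 1. To see that they differ, take $L=1/p$ on $\{X\le\alpha\}$ and $L=1/(1+p)$ on $\{X>\alpha\}$, so that $\tilde P(X\le\alpha)=p^2$. Then $\sigma_4=0<\sigma_3$.

## 3 A Reduction to Random Walks

In this section and the next, $i\in\{1,2,4\}$, and nothing is assumed about $F$ or $L$. Put

$$\begin{aligned}D_n&=\tilde\alpha_{in}-\alpha, & B_h&=(\alpha+h,\infty), & q&=1-p &&\text{if } i=2,4,\\ D_n&=\alpha-\tilde\alpha_{1n}, & B_h&=(-\infty,\alpha-h], & q&=p &&\text{if } i=1.\end{aligned}$$

Let $w=0$ for $i=1,2$, and $w=p$ for $i=4$. Define

$$W(h)=L(w+I(X\in B_h)),\qquad m=w+q,\qquad T_n(h)=\sum_{j\le n}(W_j(h)-m).$$

The steps of the walk $T_n(h)$ are at least $-m$. By (1),

$$Q_n(h)\triangleq\tilde P(D_n\le h)=\tilde P(T_n(h)\le0),$$

where both inequalities are to be read as strict if $i=1$. For $h>0$, the two intervals of length $h$ adjacent to $\alpha$ are $J^+(h)=B_0\setminus B_h$ and $J^-(h)=B_{-h}\setminus B_0$.

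We let $n$ range over the reals, rounding subscripts down. Thus $a_n$ is regularly varying with index $\rho$ if $a_{nt}/a_n\to t^\rho$ for all $t>0$.

For $1<\gamma\le2$, let $\zeta_\gamma$ be the stable variable with $Ee^{-\lambda\zeta_\gamma}=\exp(\lambda^\gamma/\gamma)$ for $\lambda\ge0$; in particular, $\zeta_2$ is standard normal. Consider, for constants $b_n>0$, the condition

$$T_n(0)/b_n\Rightarrow\zeta_\gamma.\tag{6}$$

Its meaning is classical (see Feller (1971), Section XVII.5). For $\gamma<2$, such $b_n$ exist exactly when $F(\alpha)=p$ and $\tilde P(W(0)>y)$ varies regularly with index $-\gamma$. For $\gamma=2$, they exist exactly when $F(\alpha)=p$, $W(0)$ is not constant, and $\tilde E[W(0)^2;W(0)\le y]$ varies slowly. Under (6),

$$n\tilde P(W(0)>yb_n)\to c_\gamma y^{-\gamma}\quad(y>0),\qquad c_\gamma=\frac{\gamma-1}{\gamma\,\Gamma(2-\gamma)}\ \ (\gamma<2),\quad c_2=0.\tag{7}$$

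For $\gamma<2$, (7) and $F(\alpha)=p$ in turn imply (6).

Two standard continuity theorems will be used. First, if $Ee^{-\lambda Y_n}$ has a finite limit for every $\lambda>0$, then $Y_n$ converges in law on $(-\infty,\infty]$ to a variable with the limiting transform. Second, a finite pointwise limit on $(0,\infty)$ of functions $\int(1-e^{-\lambda y})\Pi_n(dy)$ has a unique representation

$$\psi(\lambda)=d\lambda+\int_{(0,\infty]}(1-e^{-\lambda y})\Pi(dy),\qquad d\ge0,\quad\int(1\wedge y)\Pi(dy)<\infty.\tag{8}$$

Such convergence is equivalent to weak convergence on $[0,\infty]$ of $(1-e^{-y})\Pi_n(dy)$ to $d\delta_0+(1-e^{-y})\Pi(dy)$ (see Schilling et al. (2012), Chapter 3). We always set $\psi(0)=0$.

The first lemma concerns the processes that arise as limits of our walks. Identity (9) is classical. Inequality (10) is the usual tilting proof of Cramér's lower bound; what matters here is that its constants do not depend on the process.

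**Lemma 1** *Let $\xi$ be a Lévy process with no negative jumps, possibly sent to $+\infty$ at an independent exponential time. Write $Ee^{-\lambda\xi_t}=e^{t\kappa(\lambda)}$ for $\lambda>0$, and suppose that $\kappa(\lambda)/\lambda\to\infty$ as $\lambda\to\infty$. For $s>0$, let $R(s)$ be the positive root of $\kappa(\lambda)=s$, and put $\theta=-\inf_{\lambda>0}\kappa(\lambda)\ge0$. Then, for $t>0$, $P(\xi_t=0)=0$, the function $P(\xi_t<0)$ is continuous, and*

$$\int_0^\infty e^{-st}P(\xi_t<0)\,dt=R'(s)/R(s),\tag{9}$$

$$\theta t\le-\log P(\xi_t<0)\le\theta t+6\sqrt{\theta t}+17.\tag{10}$$

**Proof:** The growth of $\kappa$ forces a Gaussian part or an infinite Lévy measure, so $\xi_t$ has no finite atoms (Sato (1999), Theorem 27.4). Continuity follows from stochastic continuity. Without killing, the measure $\int_0^\infty e^{-st}P(\xi_t\in dy)\,dt$ has density $R'(s)e^{-R(s)|y|}$ on $y<0$ (Kyprianou (2014), Corollary 8.9), which gives (9). Killing at rate $k$ replaces $s$ by $s+k$ on both sides.

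In (10) we may take $t=1$, replacing $\kappa$ by $t\kappa$. The first inequality is Chernoff's bound. Under $dP_\lambda=e^{-\lambda\xi_1-\kappa(\lambda)}dP$, the variable $\xi_1$ has mean $-\kappa'(\lambda)$ and variance $\kappa''(\lambda)$. As there are no negative jumps, $\kappa''$ is positive and non-increasing. Moreover, $\kappa'(\lambda)\to\infty$.

If $\kappa'>2\sqrt{\kappa''}$ everywhere, Chebyshev's inequality gives $P_\lambda(\xi_1<0)\ge3/4$. Hence $E[e^{-\lambda\xi_1};\xi_1<0]\ge\frac34e^{-\theta}$, and we let $\lambda\downarrow0$.

Otherwise there is a $\lambda>0$ with $\kappa'(\lambda)=2v$, where $v=\sqrt{\kappa''(\lambda)}$. Then $P_\lambda(-4v<\xi_1<0)\ge3/4$, so

$$P(\xi_1<0)\ge\tfrac34e^{-\theta-4\lambda v}.$$

By Taylor's formula and the monotonicity of $\kappa''$,

$$0\ge\kappa(0+)\ge\kappa(\lambda)-\lambda\kappa'(\lambda)+\tfrac12\lambda^2v^2\ge-\theta-2\lambda v+\tfrac12(\lambda v)^2.$$

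Thus $\lambda v\le4+\sqrt{2\theta}$, and (10) follows. □

Taking $\kappa(\lambda)=\lambda^\gamma/\gamma$ in (9) shows that $P(\zeta_\gamma<0)=1/\gamma$. The next lemma is essentially the known description of Spitzer's condition for one-sided walks (see Emery (1975) and Doney (1977)). We include a short proof. Put $K(\lambda)=\log\tilde Ee^{-\lambda(W(0)-m)}$.

**Lemma 2** *Let $\gamma\in(1,\infty)$. Then $Q_n(0)\to1/\gamma$ if and only if $\gamma\le2$ and (6) holds for some $b_n$. Under (6), $b_n$ is regularly varying with index $1/\gamma$, and*

$$nK(\lambda/b_n)\to\lambda^\gamma/\gamma\qquad(\lambda>0).\tag{11}$$

**Proof:** Write $T_n=T_n(0)$, and suppose that $Q_n(0)\to1/\gamma$. The steps are then non-constant, and they have mean zero by the law of large numbers. Since $\tilde P(T_n=0)\to0$ for a non-degenerate walk, $\tilde P(T_n<0)\to1/\gamma$. Also, $K$ increases continuously from $0$ to $\infty$ on $[0,\infty)$.

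The time $\tau=\min\{k:T_k<0\}$ is a.s. finite. It remains so when the step distribution is tilted by $e^{-\lambda T_1-K(\lambda)}$, which makes the drift negative. This gives Wald's identity $\tilde E\exp(K^{-1}(s)|T_\tau|-s\tau)=1$ for $s>0$. Because $0<|T_\tau|\le m$,

$$1-\tilde Ee^{-s\tau}=\tilde E\big[e^{-s\tau}(e^{K^{-1}(s)|T_\tau|}-1)\big]\sim K^{-1}(s)\tilde E|T_\tau|\qquad(s\downarrow0).$$

By Sparre Andersen's identity (Feller (1971), Section XII.7), the left side equals $\exp(-\sum_{k\ge1}k^{-1}e^{-sk}\tilde P(T_k<0))$. Therefore, for $c>1$,

$$\log\frac{K^{-1}(cs)}{K^{-1}(s)}=\sum_{k\ge1}\frac{e^{-sk}-e^{-csk}}k\,\tilde P(T_k<0)+o(1)\to\frac{\log c}\gamma.$$

Indeed, the coefficients are positive, each tends to zero, and their sum tends to $\log c$. So $K^{-1}$ and $K$ vary regularly at zero, with indices $1/\gamma$ and $\gamma$. As $e^{K(\lambda)}-1\ge\frac12\lambda^2\tilde E[T_1^2;T_1<0]$, we have $\gamma\le2$. The constants $b_n'=1/K^{-1}(1/(\gamma n))$ vary regularly with index $1/\gamma$ and satisfy (11), hence also (6).

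Conversely, (6) implies $Q_n(0)\to1/\gamma$. The first part then applies, and $b_n\sim b_n'$ by convergence of types. □

We now let the level $h$ vary with $n$.

**Lemma 3** *Assume (6). Fix a sign and numbers $h_n>0$, and put $\psi_n(\lambda)=n\tilde E[1-e^{-\lambda L/b_n};X\in J^\pm(h_n)]$. Let $n\to\infty$ along any sequence.*

*(a) If $\psi_n$ converges pointwise to a finite function $\psi$, then*

$$\kappa(\lambda)=\lambda^\gamma/\gamma\pm\big(\psi((1+w)\lambda)-\psi(w\lambda)\big)\tag{12}$$

*is the exponent of a process $\xi$ as in Lemma 1, and $Q_{nt}(\pm h_n)\to P(\xi_t<0)$ for all $t>0$. Moreover, $\kappa(\lambda)\sim\lambda^\gamma/\gamma$ as $\lambda\to\infty$.*

*(b) If $\psi_n(1)\to\infty$, then for all $t>0$, $Q_{nt}(\pm h_n)$ tends to 1 for the upper sign and to 0 for the lower sign.*

*Every sequence has a subsequence along which (a) or (b) applies.*

**Proof:** The $\psi_n$ are non-decreasing, and $\psi_n(\lambda)\le(1\vee\lambda)\psi_n(1)$ by concavity. Helly's theorem gives the last assertion. The same bound gives $\kappa(\lambda)\sim\lambda^\gamma/\gamma$ in case (a).

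Passing from $W(0)$ to $W(h_n)$ changes $(1+w)L$ to $wL$ on $\{X\in J^+(h_n)\}$. Passing to $W(-h_n)$ makes the reverse change on $\{X\in J^-(h_n)\}$. So in case (a), by (11),

$$\begin{aligned}\tilde Ee^{-\lambda(W(\pm h_n)-m)/b_n}&=e^{K(\lambda/b_n)}\pm n^{-1}e^{\lambda m/b_n}\big(\psi_n((1+w)\lambda)-\psi_n(w\lambda)\big)\\&=1+(\kappa(\lambda)+o(1))/n.\end{aligned}$$

Hence $T_{nt}(\pm h_n)/b_n$ converges to a law on $(-\infty,\infty]$ with transform $e^{t\kappa}$. This law gives mass $e^{t\kappa(0+)}>0$ to $\mathbb R$, and the conditional laws on $\mathbb R$ form a convolution semigroup. The limits are thus the marginals of a possibly killed Lévy process. It has no negative jumps, since these would make $\kappa$ grow exponentially. As $P(\xi_t=0)=0$, part (a) follows.

For (b), write $T_{nt}(\pm h_n)=T_{nt}(0)\mp b_nA_n$, where $A_n=b_n^{-1}\sum_{j\le nt}L_jI(X_j\in J^\pm(h_n))$. Then $\tilde Ee^{-A_n}=(1-\psi_n(1)/n)^{\lfloor nt\rfloor}\to0$, while $T_{nt}(0)/b_n$ is tight. □

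## 4 Limit Laws and Domains of Attraction

Call $(\gamma,H,\psi_+,\psi_-)$ *admissible* if $1<\gamma\le2$, $H>0$, and $\psi_\pm$ are non-zero functions of the form

$$\psi_\pm(\lambda)=d_\pm\lambda+\int_{(0,\infty]}\int_0^1\big(1-\exp(-\lambda zv^{-1/\gamma})\big)\,dv\,\eta_\pm(dz)\qquad(\lambda>0).\tag{13}$$

Here $d_\pm\ge0$, and $\eta_\pm$ are measures with $\int(1\wedge z)\eta_\pm(dz)<\infty$ and

$$(1+w)^\gamma\int z^\gamma\eta_+(dz)+w^\gamma\int z^\gamma\eta_-(dz)\le c_\gamma.\tag{14}$$

The second term in (14) is omitted when $w=0$.

**Theorem 2** *Let $i\in\{1,2,4\}$, and let $a_n$ be any positive constants. Then $D_n/a_n$ converges in law to a continuous distribution function $G$ with $0<G(0)<1$ if and only if there are $\gamma\in(1,2]$, $H>0$ and $b_n>0$ such that*

*(C1) $T_n(0)/b_n\Rightarrow\zeta_\gamma$;*

*(C2) $n\tilde E[1-e^{-\lambda L/b_n};X\in J^\pm(a_n)]$ has a limit $\psi_\pm(\lambda)\in(0,\infty)$, for both signs and all $\lambda>0$;*

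*(C3) $a_n$ is regularly varying with index $-H$.*

*In that case, define $\kappa_\pm$ from $\psi_\pm$ by (12), and let $R_\pm(s)$ be the positive root of $\kappa_\pm(\lambda)=s$. Then $G$ is determined by*

$$G(0)=\frac1\gamma,\qquad\int_0^\infty e^{-st}G(\pm t^H)\,dt=\frac{R_\pm'(s)}{R_\pm(s)}\quad(s>0).\tag{15}$$

*The quadruple $(\gamma,H,\psi_+,\psi_-)$ is admissible and is uniquely determined by $G$. For the given $i$ and $p$, every admissible quadruple arises from some law of $(X,L)$.*

**Proof:** In Steps 1 and 2 we assume that $D_n/a_n\Rightarrow G$, with $G$ as stated. Since $G$ is continuous,

$$\sup_h|Q_n(h)-G(h/a_n)|\to0.\tag{16}$$

Taking $h=0$, we obtain (C1) from Lemma 2, with $\gamma=1/G(0)$.

*Step 1: necessity of (C3).* Let $M\ge1$. Since $G(0)\ge1/2>e^{-M}$, there is a $y>0$ with $G(-y)=e^{-M}$. Apply Lemma 3 with the lower sign and $h_n=ya_n$. Case (b) cannot occur along any sequence, because $Q_n(-h_n)\to e^{-M}$. So every sequence has a subsequence along which, by (16),

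$$G(-ya_n/a_{nt})\to P(\xi_t<0)\quad\text{for all }t>0.$$

The process $\xi$ may depend on the subsequence, but always $P(\xi_1<0)=e^{-M}$. By (10) at $t=1$, its parameter $\theta$ lies in $[M-23\sqrt M,M]$. Applying (10) at a general $t$, we conclude that along the full sequence

$$\limsup_{n\to\infty}\big|-\log G(-ya_n/a_{nt})-tM\big|\le23(1+t)\sqrt M.\tag{17}$$

Let $r_*(t)$ and $r^*(t)$ be the lower and upper limits of $a_n/a_{nt}$, and let $0<t<t'$. Take $M$ so large that $M'\triangleq(t+t')M/2\ge1$ and

$$tM+23(1+t)\sqrt M<M'<t'M-23(1+t')\sqrt M.$$

Choose $y'>0$ with $G(-y')=e^{-M'}$. By (17) and the monotonicity of $G$, we have $ya_n/a_{nt}<y'<ya_n/a_{nt'}$ for all large $n$. Therefore

$$r^*(t)\le y'/y\le r_*(t').$$

It follows that $r_*$ and $r^*$ are positive, finite and non-decreasing, and that the open intervals $(r_*(t),r^*(t))$ are pairwise disjoint. So $r_*(t)=r^*(t)$ for all but countably many $t$.

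A positive measurable function $a$ for which $a(nt)/a(n)$ has a positive finite limit, for all $t$ in a set of positive measure, is regularly varying (Bingham et al. (1987), Theorem 1.4.1). Hence $a_n/a_{nt}\to t^H$ for some $H\ge0$. If $H=0$, then (17) with $t=2$ gives $M\le69\sqrt M$ for all $M\ge1$, which is false. This proves (C3).

*Step 2: necessity of (C2).* Fix a sign, and apply Lemma 3 with $h_n=a_n$. By (16) and (C3), $Q_{nt}(\pm a_n)\to G(\pm t^H)$. This limit lies in $(0,1)$ for small $t$, so case (b) is again excluded. For any subsequential limit $\psi$, the corresponding process satisfies $P(\xi_t<0)=G(\pm t^H)$.

By (9), $G$ and $H$ then determine $R$ up to a constant factor. The factor is fixed by $R(s)\sim(\gamma s)^{1/\gamma}$ as $s\to\infty$. So $\kappa$ is determined on a half-line, and by analyticity on $(0,\infty)$. Thus $\chi(\lambda)=\psi((1+w)\lambda)-\psi(w\lambda)$ does not depend on the subsequence.

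If $w=0$, then $\psi=\chi$. If $w>0$, then $L\le W(0)/w$, so for every $y>0$,

$$\psi_n(\lambda)\le\frac{\lambda y}{1-e^{-y}}\,\psi_n(1)+n\tilde P(W(0)>wyb_n).$$

Together with (7), this shows that $\psi(0+)=0$. By telescoping, $\psi(\lambda)=\sum_{k\ge0}\chi(w^k(1+w)^{-k-1}\lambda)$. In both cases all subsequential limits agree, so $\psi_n\to\psi$.

If $\psi$ vanished at some $\lambda>0$, concavity would make it vanish identically. Then $G(\pm t^H)=1/\gamma$ for all $t$, which is impossible. This proves (C2) and (15).

*Step 3: (C1)–(C3) imply admissibility.* Fix a sign, omit it from the notation, and write $\psi$ in the form (8). For $0<t<1$, we have $J(a_{n/t})\subset J(a_n)$ for large $n$, and $b_{n/t}/b_n\to t^{-1/\gamma}$. Hence

$$n\tilde E[1-e^{-\lambda L/b_n};X\in J(a_n)\setminus J(a_{n/t})]\to\psi(\lambda)-t\psi(t^{-1/\gamma}\lambda).$$

The limit must again have the form (8). By uniqueness, $\Pi(B)\ge t\Pi(t^{1/\gamma}B)$ for Borel sets $B\subset(0,\infty)$.

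Let $\mu$ be the image of $y^\gamma\Pi(dy)$, on $(0,\infty)$, under $y\mapsto\log y$. The last inequality says that $\mu(B-u)\le\mu(B)$ for Borel $B\subset\mathbb R$ and $u>0$. A distribution function of $\mu$ is therefore monotone and midpoint convex, hence convex. Consequently

$$\Pi(dy)=\gamma g(y)y^{-1-\gamma}dy\quad\text{on }(0,\infty),$$

with $g$ non-negative, non-decreasing and right-continuous. Since $\int_0^1y\,\Pi(dy)<\infty$, we have $g(0+)=0$.

Put $\eta(dz)=z^{-\gamma}dg(z)$ on $(0,\infty)$, and $\eta\{\infty\}=\Pi\{\infty\}$. Then $\Pi$ is the image of $\eta(dz)\,dv$, $0<v<1$, under $(z,v)\mapsto zv^{-1/\gamma}$. This gives (13) and $\int(1\wedge z)\eta(dz)<\infty$. It also gives

$$y^\gamma\Pi(y,\infty]=\int(y\wedge z)^\gamma\eta(dz).$$

Now $W(0)$ equals $(1+w)L$ when $X\in J^+(a_n)$, and $wL$ when $X\in J^-(a_n)$. So (7) implies

$$\Pi_+(y/(1+w),\infty]+\Pi_-(y/w,\infty]\le c_\gamma y^{-\gamma},$$

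the second term being absent if $w=0$. Multiplying by $y^\gamma$ and letting $y\to\infty$ yields (14).

*Step 4: sufficiency and uniqueness.* Assume (C1)–(C3). Lemma 3(a) provides processes $\xi^\pm$, and we define $G(\pm t^H)=P(\xi_t^\pm<0)$ and $G(0)=1/\gamma$. Replacing $n$ by $n/t$ in that lemma gives $Q_n(\pm a_{n/t})\to G(\pm t^H)$. Here $a_{n/t}\sim t^Ha_n$, each $Q_n$ is monotone, and $G$ is continuous away from 0. Hence $Q_n(xa_n)\to G(x)$ for $x\ne0$.

As $t\downarrow0$, $t\kappa_\pm(t^{-1/\gamma}\lambda)\to\lambda^\gamma/\gamma$. So $t^{-1/\gamma}\xi_t^\pm\Rightarrow\zeta_\gamma$, and $G$ is continuous at 0.

We next check that no mass escapes. By (14), $\int z\,\eta_+(dz)<\infty$, so $\psi_+(\lambda)\sim c\lambda$ as $\lambda\downarrow0$, for some $c\in(0,\infty)$. Thus $\kappa_+(\lambda)\sim c\lambda$. The process $\xi^+$ is therefore not killed and has mean $-c$ per unit time, which gives $G(+\infty)=1$.

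Similarly,

$$\liminf_{\lambda\downarrow0}\lambda^{-1}\big(\psi_-((1+w)\lambda)-\psi_-(w\lambda)\big)>0.$$

This follows from concavity if $w=0$, and from (14) as above if $w>0$. So $\theta=-\inf\kappa_-$ lies in $(0,\infty)$, and (10) gives

$$-\log G(-x)\sim\theta x^{1/H}\qquad(x\to\infty).\tag{18}$$

In particular $G(-\infty)=0$, and $D_n/a_n\Rightarrow G$.

Finally, $G$ determines $\gamma$ through $G(0)$, then $H$ through (18), and then $\psi_\pm$ as in Step 2.

*Step 5: every admissible quadruple occurs.* We construct the law of a pair $(U,L)$, and take $X=U$ for $i=2,4$ and $X=-U$ for $i=1$. Put $a_n=n^{-H}$ and $b_n=10n^{1/\gamma}$. Fix $\beta\in(1/\gamma,1)$ and a small $\delta\in(0,1)$. For each sign, the law contains the following two pieces:

1. the image of $10d_\pm(1-1/\gamma)v^{-1/\gamma}dv$, on $0<v<\delta$, under $v\mapsto(\pm v^H,1)$;
2. the image of $\eta_\pm(dz)\,dv$, on $\{0<v<\delta,\ z\ge v^{1/\gamma}\}$, under $(z,v)\mapsto(\pm v^H,\,10\min(zv^{-1/\gamma},v^{-\beta}))$.

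On both pieces $L\ge1$, and on the second $L\le10(1\wedge z)v^{-\beta}$. So their masses and their integrals of $L$ are finite, and tend to zero with $\delta$.

The first piece contributes $d_\pm b_n(1-e^{-\lambda/b_n})\to d_\pm\lambda$ to (C2). After the substitution $v=u/n$, the second contributes, for $n>1/\delta$,

$$\int\!\!\int_0^1I\big(z\ge(u/n)^{1/\gamma}\big)\Big(1-\exp\big(-\lambda\min(zu^{-1/\gamma},u^{-\beta}n^{\beta-1/\gamma})\big)\Big)\,du\,\eta_\pm(dz).$$

This increases to the integral in (13).

For $y\ge1$, the second piece gives the set $\{L>10y\}$ mass

$$y^{-\gamma}\int\min(\delta y^\gamma,z^\gamma,y^{\gamma-1/\beta})\,\eta_\pm(dz).$$

By monotone convergence, the pieces so far give $\{W(0)>10y\}$ mass $(c'+o(1))y^{-\gamma}$, where $c'$ is the left side of (14). Add a piece on $\{U=1,\ (1+w)L>10/\delta\}$ that gives $\{(1+w)L>10y\}$ mass $(c_\gamma-c')y^{-\gamma}$ for $y\ge1/\delta$. Its mass and its integral of $L$ also tend to zero with $\delta$.

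Divide the remaining probability equally between two atoms, one with $U=1$ and one with $U=-1$. Choose their values of $L$ so that $\tilde E[L;U>0]=q$ and $\tilde E[L;U<0]=1-q$. For small $\delta$, these values lie in $(0,2)$. Then $\tilde EL=1$ and $F(0)=p$. Since $\psi_\pm\neq0$, $F$ charges every interval $(-h,0)$, so $\alpha=0$. Conditions (C2) and (C3) hold.

If $\gamma<2$, then (7) holds, and hence (C1). If $\gamma=2$, then (14) gives $\eta_+=0$, and also $\eta_-=0$ when $w>0$. So $0\le W(0)\le4$. Replace the value of $L$ at the atom with $U=1$ by a two-point distribution with the same mean, chosen so that $W(0)$ has variance 100. Then (C1) is the ordinary CLT. □

The quadruple with $\gamma=2$, $H=1/2$ and $\psi_\pm(\lambda)=\lambda$ has $\kappa_\pm(\lambda)=\lambda^2/2\pm\lambda$, and gives $G=\Phi$. The uniqueness assertion of Theorem 2 and the continuity theorem stated after (8) therefore yield an exact CLT with no smoothness assumption.

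**Corollary 1** *Let $i\in\{1,2,4\}$ and $a_n>0$. Then $(\tilde\alpha_{in}-\alpha)/a_n\Rightarrow N(0,1)$ if and only if $a_n$ is regularly varying with index $-1/2$ and there are $b_n>0$ such that $T_n(0)/b_n\Rightarrow N(0,1)$ and, for both signs and every $\epsilon>0$,*

$$n\tilde P(L>\epsilon b_n,\ X\in J^\pm(a_n))\to0,\qquad\frac n{b_n}P(L\le b_n,\ X\in J^\pm(a_n))\to1.$$

When $\eta_\pm=0$, the limit in Theorem 2 is

$$G(\pm x)=P\big(\zeta_\gamma<\pm d_\pm x^{(1-1/\gamma)/H}\big)\qquad(x>0).$$

This is the law of a signed power of a stable variable, and for $\gamma=2$ it is Smirnov's continuous type. The other laws reflect single large weights attached to observations close to $\alpha$. For instance, return to the example of Section 2 with $\ell(\alpha-h)=1/h$ for small $h$, and put $s=f\sigma_2$, $a_n=n^{-1/2}$ and $b_n=sn^{1/2}$. Then

$$\psi_+(\lambda)=\frac{f\lambda}s,\qquad\psi_-(\lambda)=\frac f2\int_0^1\big(1-e^{-\lambda/(s\sqrt v)}\big)\,dv.$$

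So $n^{1/2}(\tilde\alpha_{2n}-\alpha)$ converges, but its limit agrees with $N(0,\sigma_2^2)$ only on the positive half-line.

Note also that $G(0)=1/\gamma\ge1/2$. Whenever Theorem 2 applies, $\tilde\alpha_{2n}$ underestimates $\alpha$ with limiting probability at least $1/2$. Equality holds exactly when $LI(X>\alpha)$ is attracted to the normal law.

## 5 The Self-Normalized Estimator

The variable $Z_3(x)$ may be unbounded in both directions, so the arguments of Section 3 do not apply to it. We now show that the conclusion of Corollary 1 can fail as well.

**Theorem 3** *For $p=1/2$, there is a law of $(X,L)$ such that $\tilde EL^{1+\epsilon}=\infty$ for every $\epsilon>0$ and*

$$\exp\big(\sqrt{\log n}\big)\,(\tilde\alpha_{3n}-\alpha)\Rightarrow N(0,1).$$

**Proof:** Let $\varphi=\Phi'$ and $\bar\Phi=1-\Phi$. Put $u(x)=\tan(\pi(\Phi(x)-1/2))$, and $k(x)=xu'(x)$ for $x\ge0$. Then

$$k'(x)/k(x)=1/x-x+2\pi\varphi(x)\cot(\pi\bar\Phi(x)).$$

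This is positive for $0<x\le1$. For $x>1$ we have $\pi\bar\Phi(x)<1$. Since $\cot y\ge1/(2y)$ on $(0,1)$, the last term is then at least $\varphi(x)/\bar\Phi(x)>x$. So $k$ increases continuously from 0 to $\infty$.

Under $\tilde P$, let $L$ have density $(2/\pi)l^{-2}(\log l)^{-2}$ on $(e,\infty)$. Place the remaining mass at the point $l_0\in(0,1)$ for which $\tilde EL=1$. Clearly $\tilde EL^{1+\epsilon}=\infty$. Let $|X|=1$ when $L=l_0$, and otherwise let

$$\tilde P\big(|X|\le h\mid L=e^{r^2}\big)=\min\Big(1,\frac\pi{4r}k(he^r)\Big)\qquad(r>1).$$

Give $X$ an independent symmetric sign. Then $\alpha=0$, and $2Z_3(0)=-L\operatorname{sgn}X$ is symmetric. With $b_n=n/(\log n)^2$, we have $n\tilde P(L>yb_n)\to2/(\pi y)$. Hence $2S_n(0)/b_n\Rightarrow C$, where $C$ is standard Cauchy.

Put $r_n=\sqrt{\log b_n}$ and $a_n=e^{-r_n}\sim\exp(-\sqrt{\log n})$, and fix $x>0$. For fixed $0<\epsilon<M$, the conditional probability of $\{|X|\le xa_n\}$ given $L$ is $O(1/r_n)$, uniformly over $\epsilon b_n<L\le Mb_n$. Letting $n\to\infty$ and then $M\to\infty$, we find that

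$$n\tilde P(L>\epsilon b_n,\ |X|\le xa_n)\to0.\tag{19}$$

For large $n$, $\pi k(xe^{r-r_n})/(4r)\le1$ throughout $1<r\le r_n$. Since $n/b_n\sim r_n^4$,

$$\begin{aligned}\frac n{b_n}\tilde E[L;L\le b_n,|X|\le xa_n]&=\frac n{b_n}\int_1^{r_n}r^{-4}k(xe^{r-r_n})\,dr\\&\sim\int_0^{r_n-1}\Big(\frac{r_n}{r_n-v}\Big)^4k(xe^{-v})\,dv\\&\to\int_0^\infty k(xe^{-v})\,dv=u(x).\end{aligned}$$

Dominated convergence applies because $r_n/(r_n-v)\le1+v$ on the range of integration, and $k(xe^{-v})=O(e^{-v})$.

Consider $2b_n^{-1}\sum_{j\le n}L_jI(0<X_j\le xa_n)$. By (19), with probability tending to one it contains no term with $L_j>\epsilon b_n$. By symmetry and (19), the sum of the other terms has mean $u(x)+o(1)$ and variance at most $2\epsilon u(x)+o(1)$. So the whole sum converges in probability to $u(x)$. The same holds for the interval $(-xa_n,0]$. Since $u$ is odd, (1) now gives, for every real $x$,

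$$\tilde P(\tilde\alpha_{3n}\le xa_n)\to P(C+u(x)\ge0)=\tfrac12+\tfrac1\pi\arctan u(x)=\Phi(x).$$

□

Thus a normal limit implies the rate $n^{-1/2+o(1)}$ for $\tilde\alpha_{1n}$, $\tilde\alpha_{2n}$ and $\tilde\alpha_{4n}$, while for $\tilde\alpha_{3n}$ it does not imply any polynomial rate. We have not classified the limit laws of $\tilde\alpha_{3n}$. Nor have we treated limits that have an atom or are concentrated on one side of zero.
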